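\documentclass[10pt,conference,onecolumn]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsthm, amsmath, amssymb}

\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\| #1 \right\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Weak Shock Exponentially Enlarges the Recovery Radius of Near-Capacity ARZ Traffic with a Destabilizing Diverting App}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how large a perturbation an outlet ramp meter can remove from congested traffic destabilized by a routing app, as the equilibrium approaches road capacity. The model is the nonlinear Aw-Rascle-Zhang (ARZ) system with Greenshields relaxation on a road of length $L$. The app reads the Riemann invariant carried by the vehicles through a known nonnegative $C^1$ kernel and diverts inflow accordingly. We assume that it produces an instability of growth rate $\sigma>0$ at capacity. Chen, Yu and Krstic stabilized the linearization for sufficiently small $H^1$ data. Let the upstream wave speed $\mu$ tend to zero. For the linear model, every controller has overshoot at least $\exp((\sigma L-o(1))/\mu)$. For the nonlinear model, we study the largest ball of Lipschitz data that can be returned to equilibrium while the traffic stays congested and in a fixed compact neighborhood of capacity. Along $H^1$ solutions its radius is $\exp(-(\sigma L+o(1))/\mu)$. If the meter may launch one weak shock, the radius has exact order $\mu$, which is as large as congestion permits. The impossibility results hold for all controls. The matching controls are open-loop, are computed from the initial state, and reach equilibrium in time $O(1/\mu)$.
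\end{abstract}

\section{Introduction}

Navigation apps feed the state of a road back into its inflow, and this loop can be unstable \cite{bp}. On a congested freeway, described by the Aw-Rascle-Zhang (ARZ) model \cite{ar,zhang}, the usual remedy for instability is a ramp meter at the outlet \cite{yk}. The meter acts through waves that travel upstream. Their speed $\mu$ tends to zero as the equilibrium approaches capacity, which is where one would like to operate the road. The app acts through the vehicles, which do not slow down.

Chen, Yu and Krstic \cite{cyk} modeled the app by a non-local inlet condition for the linearized ARZ system and designed a backstepping regulator. They guarantee pointwise state constraints for data of $H^1$ size below $\varepsilon/M$, where $\varepsilon$ is a safety margin and $M$ is the closed-loop overshoot. For the nonlinear model they suggest working with still smoother solutions. We ask how far the set of data can be enlarged by any control.

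We answer this near capacity, for a diverting app that reads only the vehicle-borne invariant and has growth rate $\sigma>0$. The instability grows for a time $L/\mu$ before a smooth wave from the meter reaches the inlet. We prove that the best radius along $H^1$ solutions is accordingly $\exp(-(\sigma L+o(1))/\mu)$. For the nonlinear model this does not follow from finite propagation speed, because the app sees the whole road and so feels the meter at once. We then show that the obstruction belongs to the solution class. The meter can create a shallow queue whose tail, a weak shock, reaches the inlet in a time independent of $\mu$. The waves that follow the shock cancel the instability, and the queue is then released. This recovers a ball of radius proportional to $\mu$, the best possible order.

For classical solutions with speeds bounded away from zero, local controllability and backstepping stabilization are established in \cite{lirao,cvkb}. We borrow from \cite{lirao} the exchange of the roles of $x$ and $t$. Coron, Glass and Wang \cite{cgw} treat a vanishing speed with classical solutions, using the return method to move it away from zero. Here the meter can emit only the slow family itself. The use of a shock as a control tool is due to Horsin \cite{horsin} for Burgers' equation and Glass \cite{glass} for gas dynamics. Attainable sets of Temple systems are studied in \cite{ac}, and Bressan and Coclite \cite{bc} show that entropy solutions can be harder to control than classical ones. For ARZ, \cite{cdsy} stabilizes a profile that already contains a shock. We know of no earlier determination of the recoverable radius for the model of \cite{cyk}, nor of an earlier exponential separation between the radii with and without shocks. We also use Newell's joining of solutions through vehicle counts \cite{newell} and an averaging argument of Dafermos \cite{dafermos}.

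\section{Modeling}

\subsection{ARZ model with routing near capacity}

We take the ARZ model of \cite{cyk}, with any exponent $\gamma>0$, road length and relaxation time. Choose units in which the relaxation time, the density at capacity and the speed at capacity equal $1$. With $\kappa=1+\gamma$, the density $\rho$ and speed $v$ satisfy
\begin{align}
\rho_t+(\rho v)_x=0,\qquad (\rho w)_t+(\rho v w)_x=-\rho w,\qquad w=v-V(\rho),\qquad V(\rho)=\frac{\kappa-\rho^\gamma}{\gamma} \label{eq:arz}
\end{align}
on $0<x<L$. Put
\begin{align*}
u=\kappa(1-v),\qquad m=\rho^\gamma-v=u+\gamma w,\qquad D=\partial_t-m\partial_x .
\end{align*}
Away from discontinuities, \eqref{eq:arz} is equivalent to
\begin{align}
w_t+vw_x=-w,\qquad Du=\kappa w. \label{eq:diag}
\end{align}
The curves $\dot x=v$ are \emph{vehicle paths} and the curves $\dot x=-m$ are \emph{wave characteristics}. Traffic is \emph{congested} where $m>0$. Since $\rho^\gamma=1+\gamma w+\gamma u/\kappa$, the flow rate $q=\rho v=Q(w,u)$ satisfies
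\begin{align}
Q_w=\rho^{1-\gamma}v,\qquad Q_u=-\rho^{1-\gamma}\frac{m}{\kappa},\qquad Q=1+w-\frac{u^2}{2\kappa}+O(|u|^3+|uw|+w^2). \label{eq:Q}
\end{align}

The equilibrium is $(w,u)=(0,\mu)$ with $\mu>0$ small. Its density, speed and flow rate are $\rho^*,v^*,q^*$. The boundary conditions are
\begin{align}
q(0,t)=q^*-r(t),\qquad r(t)=\int_0^L b(x)w(x,t)\,dx,\qquad q(L,t)=q^*+U(t), \label{eq:bc}
\end{align}
where $U$ is the control. The app in \cite{cyk} is specified only to first order, and is assumed to read only the invariant carried by the vehicles. Condition \eqref{eq:bc} keeps that assumption exactly. We do not treat other nonlinear extensions.

Let $k(x)=e^{-x}b(x)$, extended by zero outside $[0,L]$, and
\begin{align*}
\Delta(s)=1+\int_0^L k(x)e^{-sx}\,dx .
\end{align*}
Throughout, $b$ is independent of $\mu$ and
\begin{align}
b\in C^1([0,L]),\qquad b\ge0,\qquad \sigma:=\max\{\operatorname{Re}s:\Delta(s)=0\}>0. \label{eq:ass}
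\end{align}
We fix a zero $s_0$ with real part $\sigma$. The sign condition says that the app is \emph{diverting}: it lowers the inflow when the road is too dense for its speed. Such apps can be unstable. If $k$ is a narrow bump of mass $k_0>1$ at $x_0\in(0,L)$, Hurwitz's theorem gives a zero near $(\log k_0+i\pi)/x_0$.

\subsection{Linear ARZ}

With $\tilde u=u-\mu$, the linearization is
\begin{align}
w_t+v^*w_x=-w,\qquad \tilde u_t-\mu\tilde u_x=\kappa w,\qquad (\rho^*)^{1-\gamma}\Big(v^*w-\frac{\mu}{\kappa}\tilde u\Big)(0,t)=-r(t). \label{eq:lin}
\end{align}
This is the model of \cite{cyk}, with their kernel $a$ a negative multiple of $e^{-x/v^*}b(x)$. The invariants are rescaled by smooth factors that are bounded above and below uniformly in $\mu$. The sign of the $O(\mu)$ inlet reflection coefficient plays no role in the following bound.

\begin{proposition}\label{prop:lin}
Assume \eqref{eq:ass}. If an outlet controller for \eqref{eq:lin} achieves $\norm{(w,\tilde u)(t)}_{H^1}\le M\norm{(w,\tilde u)(0)}_{H^1}$ for all $t\ge0$ and all data compatible with the inlet condition, then $M\ge\exp((\sigma L-o(1))/\mu)$ as $\mu\to0$.
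\end{proposition}

\begin{proof}
The pair $w=e^{st-(s+1)x/v^*}$, $\tilde u=\kappa w/(s+\mu(s+1)/v^*)$ solves \eqref{eq:lin} when
\begin{align*}
(\rho^*)^{1-\gamma}\Big(v^*-\frac{\mu}{s+\mu(s+1)/v^*}\Big)+\int_0^Lb(x)e^{-(s+1)x/v^*}dx=0 .
\end{align*}
The left side tends to $\Delta$ uniformly near $s_0$, so it has a zero $s_\mu\to s_0$. The difference of two solutions with the same initial data satisfies $\tilde u(0,t)=\kappa\int_0^tw(\mu(t-t'),t')dt'$ for $t\le L/\mu$. Its inlet value $w(0,\cdot)$ therefore solves a homogeneous Volterra equation and vanishes. Hence no control changes $w$ before time $L/\mu$. The real or imaginary part of the exponential solution gives $M\ge c\exp(L\operatorname{Re}s_\mu/\mu)$.
\end{proof}

\subsection{Admissible trajectories and basic estimates}

Fix any compact neighborhood $\Omega\subset(0,\infty)^2$ of the capacity point $(\rho,v)=(1,1)$. A \emph{datum} is a Lipschitz pair $(w_0,u_0)$ satisfying the inlet condition in \eqref{eq:bc}. Its \emph{size} is $\norm{(w_0,u_0-\mu)}_{W^{1,\infty}}$. A \emph{trajectory} is a weak solution of \eqref{eq:arz} with that inlet condition. As usual in controllability, $U$ is read off from its outlet trace. A trajectory is \emph{admissible} if $(\rho,v)\in\Omega$ and $m>0$ throughout, including initially. It is \emph{shock-free} if it is continuous and belongs to $L^2_{\rm loc}([0,\infty);H^1(0,L))$.

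Let $R_0(\mu)$ be the supremum of those $\delta$ for which every datum of size at most $\delta$ starts an admissible shock-free trajectory that equals the equilibrium after a finite time. Define $R_1(\mu)$ in the same way, but also allow piecewise Lipschitz trajectories with one Lax shock and one contact discontinuity. The contact will be the reflection of the shock at the inlet.

We use the standard local theory of diagonal systems, obtained by iteration along characteristics (see \cite{liyu,gu}). Suppose that the data are Lipschitz and match continuously at the corners, and that each incoming invariant is prescribed in terms of time and the outgoing one. Then \eqref{eq:diag} has a unique local Lipschitz solution, with the usual domains of dependence. It continues while its values stay in a compact subset of $\{\rho,v,m>0\}$ and its Lipschitz constant stays bounded. The same holds with $x$ as the evolution variable and both invariants prescribed on $x=0$.

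Write $y(t)=w(0,t)$, and let $N$ be the vehicle count, defined by $N_t=q$ and $N_x=-\rho$. For a Lipschitz solution, $w=e^{-t}W(N)$ for some function $W$. Thus, for a vehicle that entered at time $t_0$,
\begin{align}
w=e^{t_0-t}y(t_0),\qquad w_t=e^{t_0-t}\Big[\frac{q}{q(0,t_0)}\,y'(t_0)+\Big(\frac{q}{q(0,t_0)}-1\Big)y(t_0)\Big]. \label{eq:transport}
\end{align}
The scaled vehicle acceleration $z=-(u_t+vu_x)$ satisfies
\begin{align}
\rho^\gamma u_x=-(z+\kappa w),\qquad mz&=\kappa vw-\rho^\gamma u_t, \label{eq:z}\\
Dz&=\kappa w-\rho^{-\gamma}(z+\kappa w)^2. \label{eq:riccati}
\end{align}
Here \eqref{eq:z} follows from \eqref{eq:diag}, and \eqref{eq:riccati} follows by applying the commutator $[D,\partial_t+v\partial_x]=-(z+\kappa w)\partial_x$ to $u$. For Lipschitz solutions \eqref{eq:riccati} holds in distributions, and hence along almost every wave characteristic, since the flow is bi-Lipschitz. The initial and boundary values of $z$ are given by \eqref{eq:z}, by weak-$*$ continuity of $u_x$ in $t$ and of $u_t$ in $x$. No derivative of $w$ appears in \eqref{eq:riccati}, which will let us pass through the contact.

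If $|y|$, $|u(0,t)|$ and $\mu$ are at most a small number $\eta$, then \eqref{eq:Q} and $q(0,t)=q^*-r$ give
\begin{align}
|y+r|\le C\eta\big(|y|+|u(0,t)-\mu|\big). \label{eq:inlet}
\end{align}

\begin{lemma}[Renewal estimate]\label{lem:renewal}
Let a shock-free or piecewise Lipschitz weak solution of \eqref{eq:arz} satisfy $|w|,|u|\le\eta$ on $[0,L]\times[0,t]$, with $\eta$ small. Extend $y$ by $y(-x)=e^xw_0(x)$ for $0<x\le L$, and by zero before time $-L$. Then
\begin{align*}
\Big|\int_0^Lb(x)w(x,t)\,dx-(k*y)(t)\Big|\le C\eta\sup_{(t-L)_+\le t'\le t}\norm{w(t')}_\infty .
\end{align*}
\end{lemma}

\begin{proof}
By the second equation of \eqref{eq:arz},
\begin{align*}
\frac{d}{dt'}\int_0^{L-t+t'}e^{t'-t}b(x+t-t')\rho w\,dx=k(t-t')q(0,t')y(t')+O(\eta)\norm{w(t')}_\infty ,
\end{align*}
because the interior term and the term at the moving endpoint both contain the factor $v-1$. Integrate over $[(t-L)_+,t]$ and use $\rho,q=1+O(\eta)$.
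\end{proof}

\section{Control design for the nonlinear system}\label{sec:design}

We prescribe the state at the inlet, solve toward the outlet, and read off the control. Time is shifted so that the datum is given at $t=-T$ and the planned inlet motion begins at $t=0$. Set
\begin{align*}
\beta=\norm{b}_{L^1},\qquad B=2+\beta,\qquad K=2Be^L .
\end{align*}
Let $\eta$ be small and $\mu\le\eta^6$. There are two designs, each with a planned scale $h(t)$ for the wave speed.

\emph{Smooth design.} Fix $\alpha>0$, and take $T=(1+\alpha)L/\mu$ and $h\equiv\mu$. Put $t_2=0$.

\emph{Shock design.} Take $T=\eta^{-3}$ and $\epsilon=\eta^2/K$. Let $h$ be continuous, with
\begin{align*}
h=\epsilon\ \ (t\le0),\qquad h'=\tfrac12\eta^2h\ \ (0<t<t_1),\qquad h'=-\eta h^2\ \ (t_1<t<t_2),\qquad h=\mu\ \ (t\ge t_2),
\end{align*}
where $h(t_1)=\eta$ and $h(t_2)=\mu$. Thus the queue is deepened before it is released. The deepening will keep the wave characteristics from crossing, whatever the road length.

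In both designs $\mu\le h\le\eta$ and $|h'|\le Kh^2$. Define
\begin{align*}
E(t)=\tfrac12(h(t)^2-\mu^2)\quad(t>0),\qquad E(t)=0\quad(t\le0).
\end{align*}
Given a trial routing signal $r$ on $[-T,\infty)$, the design has three steps.

First, solve \eqref{eq:diag} on $[-T,0]$ from the datum, with $q(0,t)=q^*-r(t)$ and $u(L,t)=u_0(L)$. Call the result $(w^-,u^-)$. Let $y^-$ be its inlet value, normalize $N^-(0,0)=0$, and write $w^-=e^{-t}W(N^-)$.

Second, choose inlet values $(Y,\phi)$ for $(w,u)$. For $t>0$ let
\begin{align}
Y=E/\kappa+y^-(0)(1-t)_+,\qquad Q(Y,\phi)=q^*-r. \label{eq:future}
\end{align}
For $-T\le t\le0$, the smooth design uses the inlet trace of $(w^-,u^-)$, and the shock design uses
\begin{align}
q_1=Q(y^-(0),\phi(0+)),\qquad Y(t)=e^{-t}W(q_1t),\qquad Q(Y,\phi)=q_1. \label{eq:past}
\end{align}
In each case $\phi$ is the root in $[h/2,2Bh]$. Extend $(Y,\phi)$ by constants for $t<-T$. Solve \eqref{eq:diag} in the $x$ direction from these values, and call the result $(w^+,u^+)$.

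Third, switch from the first solution to the second. The smooth design switches at $t=-T+2L$. The shock design switches on the curve $N^+=N^-$, where $N^+(0,0)=0$. The result is a trajectory provided that
\begin{align}
r(t)=\int_0^Lb(x)w(x,t)\,dx\qquad(t\ge-T). \label{eq:consistency}
\end{align}
Because the app sees the queue as soon as it forms, \eqref{eq:consistency} couples the three steps even for $t<0$.

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $L,\gamma>0$, the neighborhood $\Omega$, and a kernel satisfying \eqref{eq:ass}.
\begin{enumerate}
\item There is $\chi\in C_c^\infty(0,L)$ such that, for every $\sigma_1\in(0,\sigma)$ and all sufficiently small $\mu$, the datum $(e^{-\sigma_1L/\mu}\chi,\mu)$ starts no admissible shock-free trajectory on $[0,L/\mu]$, whatever the control.
\item This exponent is sharp:
\begin{align*}
\lim_{\mu\to0}\mu\log R_0(\mu)=-\sigma L .
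\end{align*}
\item There are $c,C>0$, independent of $\mu$, such that for all sufficiently small $\mu$,
\begin{align*}
c\mu\le R_1(\mu)\le C\mu .
\end{align*}
\end{enumerate}
The trajectories constructed for parts 2 and 3 reach equilibrium in time $O(1/\mu)$.
\end{theorem}

Since $\Omega$ is arbitrary, the shock and the control amplitude can be made as small as desired, at the expense of $c$. Section~\ref{sec:lower} proves part 1. Section~\ref{sec:exist} solves the design equations and completes the proof.

\section{Obstruction to recovery in $H^1$}\label{sec:lower}

The proof of part 1 has three ingredients. Without a shock, the meter can change the speed only slightly until shortly before the instability matures. The unstable mode therefore grows at nearly its full rate. Finally, the mode oscillates, so congestion limits its size. We first check that characteristics can be used at this regularity, and choose $\chi$.

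\begin{lemma}\label{lem:char}
For an admissible shock-free trajectory, \eqref{eq:diag} holds along every vehicle path and every wave characteristic.
\end{lemma}

\begin{proof}
By \eqref{eq:arz} and the chain rule, \eqref{eq:diag} holds almost everywhere. Let $\xi(t)$ be a wave characteristic inside the road. Then
\begin{align*}
\frac{d}{dt}\,\frac1\ell\int_\xi^{\xi+\ell}u\,dx=\frac\kappa\ell\int_\xi^{\xi+\ell}w\,dx+\frac1\ell\int_\xi^{\xi+\ell}\big(m-m(\xi,t)\big)u_x\,dx .
\end{align*}
The last term is bounded by $\norm{m_x}_{L^2(\xi,\xi+\ell)}\norm{u_x}_{L^2(\xi,\xi+\ell)}$. Its time integral tends to zero with $\ell$, by dominated convergence. Endpoints on the boundary follow by continuity. The proof for $w$ is the same.
\end{proof}

Characteristics exist by Peano's theorem, and we do not need their uniqueness.

\begin{lemma}\label{lem:chi}
Let $\psi(x)=\int_x^Lb(\xi)e^{-(s_0+1)(\xi-x)}d\xi$. There is a real $\chi\in C_c^\infty(0,L)$ with $\norm{\chi}_\infty=1$, $\int b\chi=0$ and $\int\psi\chi\ne0$.
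\end{lemma}

\begin{proof}
Otherwise $\psi=c_0b$ for a complex constant $c_0$, which is nonzero since $\psi(0)=-1$. Then $\psi'=(s_0+1)\psi-b$ is a constant multiple of $\psi$. As $\psi(L)=0$, this forces $\psi\equiv0$, a contradiction.
\end{proof}

Choose $\sigma_2\in(\sigma_1,\sigma)$ such that $\Delta$ has no zero with real part $\sigma_2$, and put $\delta=e^{-\sigma_1L/\mu}$. The pair $(\delta\chi,\mu)$ is a datum. Suppose that it starts an admissible shock-free trajectory on $[0,L/\mu]$. Define the continuous function
\begin{align*}
I(t)=\max_{0\le t'\le t}e^{\sigma_2(t-t')}\norm{w(t')}_\infty .
\end{align*}
Then $I(t')\le e^{-\sigma_2(t-t')}I(t)$ for $t'\le t$, and $I(0)=\delta$. Hence $I$ first reaches $\sqrt\mu$ at a time $T_1\le\sigma_1L/(\sigma_2\mu)$.

\begin{lemma}\label{lem:slow}
For small $\mu$, the following hold on $[0,T_1]$.
\begin{enumerate}
\item Each inlet point $(0,t)$ lies on a wave characteristic that extends back to time $0$, and $|u-\mu|\le CI$ along it.
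\item $|u(x,t)|\le L/(T_1-t)+C\sqrt\mu$.
\item $I(t+d)\le Ce^{Cd}I(t)$ whenever $0\le t\le t+d\le T_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:char}, $u$ changes by at most $CI(t)$ along any wave characteristic up to time $t$. A characteristic from $(L,0)$ therefore travels at most $\mu T_1+C\sqrt\mu<L$ by time $T_1$. Follow a characteristic backward from $(0,t)$. If it meets the one from $(L,0)$, continue along that one. This proves 1.

A forward characteristic from $(x,t)$ either reaches the inlet by time $T_1$, in which case $u(x,t)\le C\sqrt\mu$, or satisfies $\int_t^{T_1}m\le L$. Along it, $m\ge u(x,t)-C\sqrt\mu$. Also $u>-\gamma w\ge-C\sqrt\mu$ by congestion. This proves 2.

By \eqref{eq:inlet} and 1, $|y(t)|\le C\norm{w(t)}_{L^1}+C\sqrt\mu\,I(t)$. Vehicles entering during $[t,t+d]$ occupy a length at most $Cd$. For $d\le1$ it follows that
\begin{align*}
I(t+d)\le CI(t)+C(d+\sqrt\mu)I(t+d).
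\end{align*}
Absorb the last term for a fixed small $d$ and iterate to obtain 3.
\end{proof}

Fix a small $\eta>0$, and put
\begin{align*}
T_0=T_1-2L/\eta,\qquad J=I(T_0),\qquad \bar y=\max_{[0,T_0]}|y| .
\end{align*}
In the rest of this section, $C$ is independent of $\eta$ and $\mu$, and $\mu$ is small depending on $\eta$. Part 3 of Lemma~\ref{lem:slow} gives $T_1\to\infty$, so $T_0\ge L$. Part 2 gives $|w|,|u|\le\eta$ up to time $T_0$. With $y$ extended as in Lemma~\ref{lem:renewal}, that lemma and \eqref{eq:inlet} yield
\begin{align}
|(y+k*y)(t)|\le C\eta Je^{-\sigma_2(T_0-t)},\qquad0\le t\le T_0. \label{eq:approx}
\end{align}

\begin{lemma}\label{lem:growth}
$J\le C(\bar y+\eta J)$.
\end{lemma}

\begin{proof}
Let $f=y\mathbf 1_{[0,T_0]}$. Then $f+k*f=f_0+f_1+f_2$, where
\begin{align*}
f_0=-\mathbf 1_{t>0}\,k*(y\mathbf 1_{t<0}),\qquad f_1=\mathbf 1_{[0,T_0]}(y+k*y),\qquad f_2=\mathbf 1_{t>T_0}\,k*f .
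\end{align*}
The term $f_0$ is $O(\delta)$ and supported in $[0,L]$. Its Laplace transform at $s_0$ is $-\delta\int\psi\chi$. The term $f_2$ is $O(\bar y)$ and supported in $[T_0,T_0+L]$. The transform of $f+k*f$ vanishes at $s_0$. By Lemma~\ref{lem:chi}, \eqref{eq:approx} and $\sigma>\sigma_2$,
\begin{align*}
\delta\le C(\bar y+\eta J)e^{-\sigma_2T_0}.
\end{align*}
Wiener's lemma says that if $k_2\in L^1(\R)$ and $1+\hat k_2$ has no zero on the Fourier axis, then $f\mapsto f+k_2*f$ is invertible on $L^\infty(\R)$ \cite[Ch.~2]{gls}. With $k_2=e^{-\sigma_2t}k$ it gives
\begin{align*}
\sup_te^{-\sigma_2t}|f(t)|\le C\delta+C(\bar y+\eta J)e^{-\sigma_2T_0}.
\end{align*}
Up to time $T_0$, vehicles spend at most $2L$ on the road and $|w|$ decreases along their paths. Hence $Je^{-\sigma_2T_0}\le C(\delta+\sup_te^{-\sigma_2t}|f(t)|)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:cong}
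$\bar y\le C\Lambda$, where $\Lambda=\mu+\eta J$.
\end{lemma}

\begin{proof}
Let $t\le T_0$, and let $\xi(t')$ be the characteristic through $(0,t)$ from Lemma~\ref{lem:slow}. Then $\xi(t')\le C\sqrt\mu\,(t-t')$. By \eqref{eq:arz},
\begin{align*}
\frac{d}{dt'}\int_0^\xi\rho w\,dx=q(0,t')y(t')-\big(\rho(v+m)w\big)(\xi,t')-\int_0^\xi\rho w\,dx .
\end{align*}
The factors $q(0,t')$ and $\rho(v+m)(\xi,t')$ are $1+O(\sqrt\mu)$. Integrate over $[0,t]$, using $\norm{w(t')}_\infty\le Je^{-\sigma_2(t-t')}$ and $Du=\kappa w$. With $P(t)=\int_{-\infty}^ty$, we get
\begin{align*}
u(0,t)-\mu=\kappa P(t)+O(\delta+\sqrt\mu\,J).
\end{align*}
Put $\zeta=\gamma y+\kappa P$. Then $\zeta=m(0,\cdot)+O(\Lambda)\ge-C\Lambda$ on $[0,T_0]$, and $\zeta=O(\delta)$ for $t<0$. By \eqref{eq:approx} and its time integral, $\zeta+k*\zeta=O(\Lambda)$ on $[0,T_0]$. Since $k\ge0$, the lower bound on $\zeta$ now gives $\zeta\le C\Lambda$. The stable equation $\gamma P'+\kappa P=\zeta$ bounds $P$, and then $y=P'$, by $C\Lambda$.
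\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Lemmas~\ref{lem:growth} and \ref{lem:cong} give $J\le C\mu+C\eta J$. Fix $\eta$ so small that $J\le C\mu$. By Lemma~\ref{lem:slow},
\begin{align*}
\sqrt\mu=I(T_1)\le Ce^{C/\eta}\mu,
\end{align*}
which is false for small $\mu$.
\end{proof}

\section{Existence of solutions to the design equations}\label{sec:exist}

We treat both designs together. Fix $\lambda>\sigma$. We will choose $A_1\ge1$, then $A_2\ge\max(1,\beta)$ and $A_3\ge1$, then $\eta$ small, and finally $\mu$ small. Unless stated otherwise, constants $C$ may depend on $\gamma,L,b,\lambda,\alpha,A_1$ only. For a datum of size at most $\delta$, put $g(t)=A_2\delta e^{\lambda(t+T)}$ and assume
\begin{align}
g(0)\le\mu\,h(0)^5. \label{eq:small}
\end{align}
In both designs this implies $Tg(0)\le\eta\mu$.

Let $\mathcal X$ be the set of Lipschitz functions $r$ on $[-T,\infty)$ with $r(-T)=\int bw_0$ and
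\begin{align}
|r|&\le g, & |r'|&\le A_3g & &\text{on }[-T,0], \label{eq:X1}\\
-h^3\le r&\le\beta h^2/\kappa, & -A_1\eta h^3\le r'&\le A_1h^2 & &\text{on }[0,\infty). \label{eq:X2}
\end{align}
It is convex, is compact for locally uniform convergence, and contains $(1-t-T)_+\int bw_0$. Fix $r\in\mathcal X$.

\begin{lemma}\label{lem:forward}
The solution $(w^-,u^-)$ exists on $[-T,0]$, has $m\ge\mu/2$, and satisfies
\begin{align*}
|w^-|+|u^--\mu|+|u^-_t|+\mu|u^-_x|\le Cg,\qquad|w^-_t|\le CA_3g .
\end{align*}
\end{lemma}

\begin{proof}
Work on an interval where $|w|+|u-\mu|\le\mu/(2\kappa)$, so that $m\ge\mu/2$. Let $\omega=\sup|w|/g$. Integration along characteristics gives $|u-\mu|\le C(1+\omega)g$. By \eqref{eq:inlet}, $\omega\le2+C\mu(1+\omega)$. Hence $\omega\le3$, which strictly improves the assumed bound.

By \eqref{eq:z}, $z=O(\delta)$ initially and $z=\kappa vw/m=O(g/\mu)$ at the outlet. While $|z|\le1/T$, \eqref{eq:riccati} gives $|Dz|\le Cg+3|z|/T$. Gronwall's inequality then gives $|z|\le Cg/\mu\le C\eta/T$, so this bound persists. The bounds on $u_t,u_x$ follow from \eqref{eq:z}. Differentiating the inlet condition gives $|y'|\le CA_3g$. The bound on $w_t$ follows because $e^t(w_t+w)/q$ is constant along vehicle paths. The solution therefore continues to $t=0$.
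\end{proof}

In the shock design, $Y$ jumps at $t=0$. We temporarily replace it by
\begin{align*}
y=Y-(1-jt)_+E/\kappa,\qquad j\ge1,
\end{align*}
and leave $\phi$ unchanged. No constant $C$ will depend on $j$.

\begin{lemma}\label{lem:data}
The functions $y,\phi$ are well defined and Lipschitz. Outside $[0,1]$ we have $\kappa y=E+O(h^4)$, and for almost every $t$,
\begin{align}
-Ch^4\le\kappa y\le E+Ch^4,\qquad h-Ch^2\le\phi\le Bh,\qquad \frac{E'}{\phi}-C\eta h^2\le\phi'\le Ch. \label{eq:data}
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:forward} and \eqref{eq:small}, $|y^-|+|(y^-)'|\le h(0)^5$.

Let $t>0$. By \eqref{eq:Q}, $Q(Y,\cdot)$ decreases on $[h/2,2Bh]$, and \eqref{eq:future} has a root there with
\begin{align*}
\phi^2=h^2+2\kappa r+O(h^3).
\end{align*}
Differentiation of \eqref{eq:future} gives $m\phi'=\kappa(vY'+\rho^{\gamma-1}r')$. Here $m=\phi(1+O(h))$ and $\kappa vY'=E'+O(h^4)$, with $E'=O(h^3)$. Now \eqref{eq:data} follows from \eqref{eq:X2}.

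Let $t\le0$. In the smooth design, Lemma~\ref{lem:forward} gives the claims. In the shock design, $|r(0)|\le g(0)$ gives $\phi(0+)=\epsilon+O(\epsilon^2)$. Thus
\begin{align*}
q_1=1-\frac{\epsilon^2}{2\kappa}+O(\epsilon^3),\qquad q^-=1+O(\mu)=1+O(\epsilon^3).
\end{align*}
For $t\in[-T,0]$, the vehicle with count $q_1t$ therefore enters the first solution at a time $t'\in[t,0]$ with $t'-t\le C\epsilon^2T\le1$. So $Y(t)=e^{t'-t}y^-(t')$ is defined, and $|Y|+|Y'|\le h^4$. By \eqref{eq:past}, $\phi=h+O(h^2)$ and $\phi'=O(h^3)$. Both $y$ and $\phi$ are continuous at $0$ by construction.
\end{proof}

The next lemma is the main step. It shows that the planned inlet motion can be produced from the outlet without creating further shocks.

\begin{lemma}\label{lem:sideways}
System \eqref{eq:diag} with inlet values $(y,\phi)$ has a Lipschitz solution $(w^+,u^+)$ on $[0,L]\times\R$. It satisfies
\begin{align}
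\tfrac12e^{-L/2}h\le u^+\le Kh,\qquad|w^+|\le h^2,\qquad|u^+_x|+|u^+_t|\le C. \label{eq:side}
\end{align}
\end{lemma}

\begin{proof}
Work on a strip $[0,X]\times\R$ where the first pair of inequalities holds. We improve them strictly and bound $z$. By \eqref{eq:transport} and \eqref{eq:z}, the solution then continues to $x=L$.

\emph{Step 1: reduced equations.} A vehicle at $(x,t)$ entered at time $t-x+O(h)$, and $h$ changes by a factor $1+O(h)$ over bounded times. Put $F=E(t)e^{-x}$, and call $\{0\le t\le2L+1\}$ the \emph{layer}. By \eqref{eq:transport} and Lemma~\ref{lem:data}, $-Ch^4\le w\le h^2$ everywhere, and $\kappa w=F+O(h^3)$ outside the layer. In particular $m=u(1+O(h))$.

Follow a wave characteristic backward from an inlet point $(0,t_*)$. Since $\int m\,dt\le L$, we have $\int h\,dt\le C$ along it. Since $|(\log h)'|\le Kh$, the values of $h$ along it agree up to a bounded factor.

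Put $\nu=\eta^2$ if we are in the shock design and $t_*\le t_1$. Put $\nu=0$ otherwise. Along the characteristic,
\begin{align}
\nu\le Kh,\qquad E'=\nu E+O(\eta h^3)\quad(t\ne0). \label{eq:nu}
\end{align}
When $\nu=\eta^2$, the error is at most $\eta^2\mu^2/2$. For $t>t_1$ we have $|E'|\le\eta h^3$. If $t_*>t_1$ and the characteristic crosses $t=t_1$, then $h$ is comparable to $\eta$ along it. In that case $E'=O(\eta h^3)$ throughout, and the characteristic cannot reach the layer, where $h\le2\epsilon$. This proves \eqref{eq:nu}. Outside the layer we obtain
\begin{align}
Du=F+O(h^3),\qquad DF=(\nu+u)F+O(\eta h^3). \label{eq:reduced}
\end{align}

\emph{Step 2: lower bound on $u$.} By \eqref{eq:reduced}, $D(u^2-2F)\le C\eta h^3$. At the inlet, $u^2-2F\ge\mu^2-Ch^3$. Integrating backward, for $t\ge2L+1$ we get
\begin{align*}
u^2\ge2F+\mu^2-C\eta h^2 .
\end{align*}
Since $2F+\mu^2\ge e^{-L}h^2$, it follows for small $\eta$ that
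\begin{align}
u\ge(e^{-L/2}-C\eta)h,\qquad F\le u^2\qquad(t\ge2L+1). \label{eq:lowu}
\end{align}
On the part of the characteristic with $t\le2L+1$, both $u$ and $h$ change by only $O(h^2)$. So the first inequality of \eqref{eq:lowu} holds everywhere.

\emph{Step 3: upper bound on $u$.} Since $Du\ge-Ch^4$, $u$ decreases by at most $Ch^3$ along the characteristic in forward time. Suppose that $u\ge\frac34Kh(t)$ at some time $t$. Then $m\ge Kh(t)/2$ until $t_*$, so $t_*-t\le2L/(Kh(t))$. By the definition of $h$, $(\log h)'\le Kh(t)/2$ on $[t,\infty)$. Hence $h(t_*)\le e^Lh(t)$, and at time $t$
\begin{align*}
u\le Bh(t_*)+Ch^3\le(K/2+C\eta)h(t),
\end{align*}
a contradiction. Thus $u<\frac34Kh$.

\emph{Step 4: bounds on $z$.} Define
\begin{align*}
G=\frac{F(u-\nu)}{u^2},\qquad\theta(x)=\tfrac12e^{5(x-L)}.
\end{align*}
Then $G=O(h)$. Outside the layer, differentiating with \eqref{eq:reduced} and using $F\le u^2$ gives
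\begin{align}
-DG=G^2-F+\frac{\nu^2F}{u^2}\Big(1-\frac F{u^2}\Big)+O(\eta h^2)\ge G^2-F-C\eta h^2. \label{eq:barrier}
\end{align}
There we also have $-D(\theta u)=5\theta u^2-\theta F+O(h^3)$, and $-Dz=z^2-F+O(h^3)$ whenever $z=O(h)$. Since $G\le u$ and $\theta\le1$, at a point outside the layer where $z=G+\theta u$ we find
\begin{align}
-D(G+\theta u-z)\ge5\theta u^2-\theta F-2\theta uG-\theta^2u^2-C\eta h^2\ge\theta u^2-C\eta h^2>0. \label{eq:touch}
\end{align}
Thus $z$ cannot cross $G+\theta u$ from below in backward time. The same holds with $2\theta$ in place of $\theta$. At the inlet, \eqref{eq:z}, \eqref{eq:data} and \eqref{eq:nu} give
\begin{align*}
-C\le z\le G+C\eta h<G+\theta u .
\end{align*}
This bounds $z$ from above until the characteristic meets the layer.

In the layer, $G\le0$. Indeed, $F=0$ in the smooth design, while in the shock design $u<\frac34Kh\le\eta^2=\nu$. So $z\le\theta u$ when the backward characteristic enters the layer or starts in it. It stays there for a bounded time, during which $\theta u$ changes by $O(h^2)$, and $-Dz\le Ch^2$ whenever $|z|\le2u$. Hence $z\le\theta u+Ch^2<2\theta u$ in the layer. For $t<0$ we have $G=0$, and \eqref{eq:touch} preserves $z\le2\theta u$.

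Finally, $-Dz\ge-\kappa w\ge-Ch^2$ gives $z\ge-C$ throughout.
\end{proof}

\begin{lemma}\label{lem:join}
The third step of the design gives a weak solution $(w,u)$ of \eqref{eq:arz} on $t\ge-T$, with the prescribed datum and with inlet trace $(w^-,u^-)$ for $t<0$. In the smooth design it is Lipschitz. In the shock design it is Lipschitz except for one Lax shock, across which $w$ is continuous.
\end{lemma}

\begin{proof}
In the smooth design, the two solutions have the same values on $\{0\}\times[-T,0]$. They agree on the domain determined by this segment for evolution in $x$. Since $v^-\ge1/2$ and $m^-\ge\mu-Cg(0)$, that domain contains $[0,L]\times\{-T+2L\}$ when $\mu$ is small.

In the shock design, let $\Theta=N^--N^+$ on $[0,L]\times[-T,0]$. There $w^+=O(\epsilon^4)$. By \eqref{eq:Q}, \eqref{eq:side} and Lemma~\ref{lem:forward},
\begin{align*}
\epsilon/C\le\Theta_x=\rho^+-\rho^-\le C\epsilon,\qquad\epsilon^2/C\le\Theta_t=q^--q^+\le C\epsilon^2 .
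\end{align*}
Hence $\{\Theta=0\}$ is a decreasing bi-Lipschitz graph $t=S(x)$, with $S(0)=0$ and $S(L)\ge-C/\epsilon>-T+2L$. We use the first solution for $t<S(x)$ and the second for $t>S(x)$.

By \eqref{eq:past}, $N^+(0,t)=q_1t$ on $[-T,0]$. So $w^+=e^{-t}W(N^+)$ for $-T+2L\le t\le0$, with the same $W$ as for $w^-$. Thus $N$ and $w$ are both continuous across the curve. Continuity of $N$ is the Rankine-Hugoniot condition for $\rho$, and continuity of $w$ then gives the one for $\rho w$. At fixed $w$ the flux $\rho(V(\rho)+w)$ is strictly concave, and the density is larger downstream. The discontinuity is therefore a Lax shock.
\end{proof}

Write $(\Phi r)(t)=\int_0^Lbw\,dx$ for the joined solution.

\begin{lemma}\label{lem:fixed}
The constants can be chosen so that, for every $j\ge1$, there is $r\in\mathcal X$ with $\Phi r=r$.
\end{lemma}

\begin{proof}
With functions extended by zero before $-T$, define $\tilde r$ by
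\begin{align*}
\tilde r+k*\tilde r&=\Phi r+k*r & &\text{on }[-T,0],\\
\tilde r(t)&=\Phi r(t)+\big(\tilde r(0)-\Phi r(0)\big)(1-t)_+ & &\text{for }t>0 .
\end{align*}
If $\tilde r=r$, the first line gives $\Phi r=r$ on $[-T,0]$, and the second gives it for $t>0$. Also $\tilde r(-T)=\int bw_0$. We check that $\tilde r\in\mathcal X$.

For $t>0$, \eqref{eq:transport} and $b\ge0$ give
\begin{align*}
-Ch^4\le\Phi r\le(1+Ch)\beta h^2/(2\kappa).
\end{align*}
By construction, $y'\ge-C\eta h^3$ and $\int_{t-2L}^t|y'|\le Ch^2$. By \eqref{eq:side}, $q=1+O(h^2)$. The constants in these three estimates do not depend on $A_1$. Insert them in \eqref{eq:transport}, using $b\ge0$ and $|\partial_xt_0|=\rho/q(0,t_0)\ge1/2$. This gives
\begin{align*}
-C_1\eta h^3\le(\Phi r)'\le C_1h^2,
\end{align*}
with $C_1$ independent of $A_1$. Take $A_1=C_1+1$.

For $t\le0$, the joined solution has $|w|,|u|\le\eta$. It also has $|w|\le Cg$, because $|w|$ decreases along vehicle paths and is continuous across the shock. Lemma~\ref{lem:renewal} and \eqref{eq:inlet} give
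\begin{align*}
|\Phi r+k*r|\le C(\delta+\eta g).
\end{align*}
Since $\Delta$ has no zero in $\operatorname{Re}s\ge\lambda$, the Paley-Wiener theorem \cite[Ch.~2]{gls} says that the resolvent kernel of $k$ lies in $L^1(e^{-\lambda t}dt)$. Hence $|\tilde r|\le C(A_2^{-1}+\eta)g\le g$ for large $A_2$ and small $\eta$.

The variation of $v(\cdot,t)$ is at most $C$, by Lemmas~\ref{lem:forward} and \ref{lem:sideways}. Integration by parts in $(\Phi r)'=-\int b(vw_x+w)\,dx$ therefore gives $|(\Phi r)'|\le Cg$ for $t\le0$. As $k$ has bounded variation, $|\tilde r'|\le Cg$ too. Take $A_3$ larger than this constant. This proves \eqref{eq:X1}. The correction term for $t>0$ and its derivative are at most $Cg(0)\le h^4$ on $[0,1]$, so \eqref{eq:X2} holds as well.

For fixed $j$, the two solutions are Lipschitz uniformly in $r\in\mathcal X$ and are uniquely determined by their data. By the Arzel\`a-Ascoli theorem they depend continuously on $r$, locally uniformly. So does $S$, by the bounds on $\Theta$. Thus $r\mapsto\tilde r$ is continuous, and the Schauder-Tychonoff theorem gives a fixed point.
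\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2 and 3]
In the smooth design $y=Y$, so Lemma~\ref{lem:fixed} gives a Lipschitz trajectory.

In the shock design, let $j\to\infty$. The functions $r,w^-,u^\pm,N^\pm,S$ are Lipschitz uniformly in $j$. By \eqref{eq:transport}, so is $w^+$ on each side of the band of vehicles that enter during $[0,1/j]$. A subsequence converges to a piecewise Lipschitz weak solution that satisfies \eqref{eq:future} and \eqref{eq:consistency}, and is therefore a trajectory. The shock remains a Lax shock, since the bounds in Lemma~\ref{lem:join} are uniform. The only other discontinuity is the path of the vehicle entering at $t=0$. The speed is continuous across it, so it is a contact.

In both designs $m\ge\mu/C$ and $|w|+|u|\le C\eta$. The trajectory is therefore admissible when $\eta$ is small, depending on $\Omega$.

After time $\max(t_2,1)$ we have $Y=0$. After a further time $2L$ we have $w\equiv0$, so $r=0$ and $\phi=\mu$. From then on, $u$ is constant along wave characteristics, and each of them reaches the inlet. Hence $u\equiv\mu$. Since $t_2\le t_1+1/(\eta\mu)$, the total time is $O(1/\mu)$.

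It remains to read off \eqref{eq:small}. The smooth design gives
\begin{align*}
R_0(\mu)\ge A_2^{-1}\mu^6\exp\big(-\lambda(1+\alpha)L/\mu\big)
\end{align*}
for small $\mu$. As $\lambda>\sigma$ and $\alpha>0$ are arbitrary, this and part 1 prove part 2. The shock design gives
\begin{align*}
R_1(\mu)\ge A_2^{-1}\epsilon^5e^{-\lambda/\eta^3}\mu ,
\end{align*}
where $\eta$ and $\epsilon$ do not depend on $\mu$. Conversely, the datum $w_0=0$, $u_0=\mu(1-2x/L)$ has size $O(\mu)$ and is not congested. Hence $R_1(\mu)\le C\mu$.
\end{proof}

\section{Conclusion}

For a destabilizing diverting app of the form \eqref{eq:bc}, the small-data restriction in \cite{cyk} becomes exponentially severe near capacity. No controller removes it for the linear model or for $H^1$ solutions of the nonlinear model. One weak shock does remove it, and recovers a ball whose radius is comparable to the distance from the equilibrium to free flow.

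The shock control uses the exact kernel and initial state, and its constant $c$ is far from optimized. We have not shown that it tolerates errors in either. Whether a robust feedback can achieve a radius of order $\mu$ is open, as is the size of the two radii for kernels that change sign.

\end{document}
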